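# Multi-user Pufferfish Privacy without Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Ding, Lu, Yang and Zhang on pufferfish privacy for summation queries. The theorem calibrates Laplace noise to the largest horizontal gap between two cumulative distribution functions of a single user. Existing arguments turn this gap into a transport plan and then integrate over the plan. We show that no plan is needed. The density of the noisy report is an exponentially weighted integral of interval probabilities, and the theorem follows from one change of variable in this integral. The proof covers discrete, continuous and mixed distributions together. The other sufficient conditions of Ding et al. are also recovered, each in a few lines.

## 1 Introduction

An aggregate statistic should reveal little about any one contributor. Differential privacy makes this precise by bounding the ratio of the output densities on neighboring databases, and attains the bound with Laplace noise [7]. Pufferfish privacy, introduced by Kifer and Machanavajjhala [9], asks for the same bound when the data are random and their distribution depends on a secret. The noise must then hide the difference between two distributions.

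The standard tool for this purpose is a coupling. Song, Wang and Chaudhuri [12] calibrated Laplace noise to the $\infty$-Wasserstein distance, and Ding [3] computed that distance from the Kantorovich optimal transport plan. Pierquin et al. [11] rederived and extended the mechanism through the shift reduction lemma of Feldman et al. [8]. The recent refinements in [5, 13] also work by integrating over a transport plan.

Ding, Lu, Yang and Zhang [4] applied this approach to a sum of independent user reports, for four sets of secret pairs. Their most general secret pair replaces the distribution $P_i$ of one user by another distribution $Q_i$. We take the result for this pair, [4, Theorem 4], as their main theorem. Its statement involves only the cumulative distribution functions (CDFs) of $P_i$ and $Q_i$. Its proof, however, uses the Kantorovich mechanism, a case analysis of the support of the optimal plan, and a comparison of the CDFs of the whole sum.

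This paper proves the theorem directly from the two CDFs. We make the following contributions.

1. We prove the main theorem (Theorem 4 below) using only Tonelli's theorem and a change of variable. The hypothesis implies that the $P_i$-probability of an interval is at most the $Q_i$-probability of the interval widened by $\delta$ on each side. Laplace noise of scale $\theta$ weights the interval of radius $r$ by $e^{-r/\theta}$, so the widening costs at most a factor $e^{\delta/\theta}$.
2. We recover the other three theorems of [4], under the same numbers, and its two conditions for binary reports. We also make explicit a convention on the alphabet that the main theorem needs. The convention excludes no pair of distributions, and the statement is false without it.

Writing a function as an integral of the indicators of its level sets is the classical layer cake representation [10]. Its use for comparing integrals of unimodal densities goes back at least to Anderson [1]. The description of the $\infty$-Wasserstein distance on the line by CDFs and their inverses is also classical; see Bobkov and Ledoux [2]. What we add is the observation that the layer cake representation makes the transport step unnecessary. We have not seen this argument in the pufferfish literature.

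**Organization.** Section 2 recalls the privacy definition and the coupling approach. Section 3 describes the system and reduces it to one user. Section 4 proves the sufficient conditions. The main proof is in Section 4.4 and does not use Sections 4.1–4.3. Appendix A discusses the alphabet convention.

**Notation.** For a probability distribution $P$ on $\mathbb R$, its CDF is $F_P(t)=P((-\infty,t])$. Expectation over a random variable $T$ with distribution $P$ is written $\mathbb E_{T\sim P}$. The indicator of an event is $\mathbf 1\{\cdot\}$, and $\inf\emptyset=\infty$.

## 2 Preliminary

### 2.1 Pufferfish privacy

Let $X$ be a real query answer whose distribution depends on a secret $S$ and on the adversary's prior belief $\rho$. A randomized version $Y$ of $X$ is released. Given a set $\mathbb S$ of secret pairs and a budget $\epsilon>0$, the release is *$(\epsilon,\mathbb S)$-pufferfish private* [9] if its conditional densities satisfy

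$$
e^{-\epsilon}\le \frac{P_{Y|S}(y|s,\rho)}{P_{Y|S}(y|s',\rho)}\le e^{\epsilon}
\qquad\text{for all } y,\ \rho \text{ and } (s,s')\in\mathbb S. \tag{1}
$$

**Laplace noise.** Throughout, $Y=X+N_\theta$ with $0<\theta<\infty$, where $N_\theta$ is independent of the data and has density $\ell(z)=\frac1{2\theta}e^{-|z|/\theta}$. The triangle inequality gives the familiar bound [7]

$$
e^{-|a-b|/\theta}\le\frac{\ell(y-a)}{\ell(y-b)}\le e^{|a-b|/\theta}. \tag{2}
$$

**Kantorovich mechanism.** This paragraph is needed only for comparison. A coupling of $P$ and $Q$ is a pair of random variables $(A,B)$ with $A\sim P$ and $B\sim Q$. The distance $W_\infty(P,Q)$ is the infimum of those $\delta$ for which some coupling has $|A-B|\le\delta$ almost surely. The mechanisms of [3, 12] take $\theta$ to be $1/\epsilon$ times the largest such distance between the distributions of $X$ under paired secrets. Privacy then follows by integrating (2) over a coupling.

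## 3 Multi-user System

We use the model of [4]. A finite set $\mathcal V$ of users act independently. User $i$ is present with probability $\zeta_i$ and then reports a random variable $D_i$ with alphabet $\mathcal D_i\subseteq\mathbb R$. The query answer $X$ is the sum of the reports. The prior $\rho$ specifies the presence probabilities and the distributions of the reports. Let $Z_i$ be the sum of the reports of all users other than $i$.

### 3.1 Secret

Each secret about user $i$ fixes the distribution of that user's contribution to $X$.

| Secret | Meaning | Distribution of the contribution |
|---|---|---|
| $s_{a_i}$ | user $i$ reports $a_i$ | point mass at $a_i$ |
| $s_{\perp_i}$ | user $i$ is absent | point mass at $0$ |
| $s_{P_i}$ | user $i$ reports $D_i\sim P_i$ | $P_i$ |

For a distribution $P$, put

$$
g_P(y)=\mathbb E_{T\sim P}[\ell(y-T)]>0. \tag{3}
$$

If the contribution has distribution $P$ under the secret $s$, independence gives $P_{Y|S}(y|s,\rho)=\mathbb E[g_P(y-Z_i)]$. The distribution of $Z_i$ does not depend on $s$. Hence, for two secrets with contributions distributed as $P$ and $Q$, condition (1) follows by averaging over $Z_i$ once we know that

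$$
e^{-\epsilon}g_Q(y)\le g_P(y)\le e^{\epsilon}g_Q(y)\qquad\text{for all } y\in\mathbb R. \tag{4}
$$

This applies whether the other users attend at random or are all taken to be present. The latter convention is used in [4], where both densities carry a common factor $\prod_{j\ne i}\zeta_j$ that cancels in (1).

## 4 Pufferfish Privacy on Different $\mathbb S$

The four sets of secret pairs are

$$
\begin{aligned}
\mathbb S_{a,b}&=\{(s_{a_i},s_{b_i}):i\in\mathcal V\}, &
\mathbb S_{a,\perp}&=\{(s_{a_i},s_{\perp_i}):i\in\mathcal V\},\\
\mathbb S_{P,\perp}&=\{(s_{P_i},s_{\perp_i}):i\in\mathcal V\}, &
\mathbb S_{P,Q}&=\{(s_{P_i},s_{Q_i}):i\in\mathcal V\}.
\end{aligned}
$$

In the first three sets, one of the two distributions is a point mass, and (2) is enough, as it is in [4]. The new argument concerns the fourth.

### 4.1 $(\epsilon,\mathbb S_{a,b})$-Pufferfish Privacy

**Theorem 1.** *If $\theta\ge\frac1\epsilon\sup_{i,\rho}|a_i-b_i|$, then $Y$ is $(\epsilon,\mathbb S_{a,b})$-pufferfish private.*

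*Proof.* For point masses at $a_i$ and $b_i$, (2) gives (4). ∎

### 4.2 $(\epsilon,\mathbb S_{a,\perp})$-Pufferfish Privacy

**Theorem 2.** *If $\theta\ge\frac1\epsilon\sup_{i,\rho}|a_i|$, then $Y$ is $(\epsilon,\mathbb S_{a,\perp})$-pufferfish private.*

*Proof.* Take $b_i=0$ in the previous proof. ∎

### 4.3 $(\epsilon,\mathbb S_{P,\perp})$-Pufferfish Privacy

**Theorem 3.** *If $\mathbb E_{T\sim P_i}[e^{|T|/\theta}]\le e^\epsilon$ for all $i$ and $\rho$, then $Y$ is $(\epsilon,\mathbb S_{P,\perp})$-pufferfish private. This holds in particular if $\theta\ge\frac1\epsilon\sup_{i,\rho}\sup_{t\in\mathcal D_i}|t|$.*

*Proof.* Average (2) over $a=T\sim P_i$ with $b=0$, and apply Jensen's inequality to the lower bound:

$$
\frac{1}{\mathbb E[e^{|T|/\theta}]}\le\mathbb E[e^{-|T|/\theta}]\le\frac{g_{P_i}(y)}{\ell(y)}\le\mathbb E[e^{|T|/\theta}].
$$

This gives both sides of (4). ∎

### 4.4 $(\epsilon,\mathbb S_{P,Q})$-Pufferfish Privacy

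Let $\mathbb G$ be $\mathbb Z$ or $\mathbb R$, and let the alphabet $\mathcal D_i$ be an interval of $\mathbb G$, possibly unbounded, that carries $P_i$ and $Q_i$. Letters of probability zero are allowed, so every pair of distributions on $\mathbb R$ is covered. The numerical examples in [4] use consecutive integers. For $t\in\mathbb G$, the horizontal gap defined in [4] is

$$
\triangle^*(t)=
\begin{cases}
0, & F_{P_i}(t)=F_{Q_i}(t),\\
\inf\{\triangle>0: F_{P_i}(t)\le F_{Q_i}(t+\triangle)\}, & F_{P_i}(t)>F_{Q_i}(t),\\
\inf\{\triangle>0: F_{P_i}(t)\ge F_{Q_i}(t-\triangle)\}, & F_{P_i}(t)<F_{Q_i}(t),
\end{cases} \tag{5}
$$

where $\triangle$ ranges over $\mathbb G$. We write infima in place of the minima of [4], since on $\mathbb R$ they need not be attained.

**Theorem 4** (main theorem, [4, Theorem 4]). *If*

$$
\theta=\frac1\epsilon\,\sup_{i,\rho}\ \sup_{t\in\mathcal D_i}\triangle^*(t),
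$$

*or if $\theta$ is larger, then $Y$ is $(\epsilon,\mathbb S_{P,Q})$-pufferfish private.*

*Proof.* Fix $i$ and $\rho$, drop the index $i$, and put $\Delta=\sup_{t\in\mathcal D}\triangle^*(t)\le\epsilon\theta$. Take $\delta=\Delta$ if $\mathbb G=\mathbb Z$, and any $\delta>\Delta$ if $\mathbb G=\mathbb R$. Definition (5) and the monotonicity of $F_Q$ give

$$
F_Q(t-\delta)\le F_P(t)\le F_Q(t+\delta) \tag{6}
$$

for $t\in\mathcal D$. This extends to every real $t$: the two CDFs agree on $\mathbb G\setminus\mathcal D$, and when $\mathbb G=\mathbb Z$ all three terms depend only on $\lfloor t\rfloor$.

The Laplace density satisfies

$$
2\theta^2\ell(y-t)=\int_{|y-t|}^\infty e^{-r/\theta}\,dr=\int_0^\infty e^{-r/\theta}\,\mathbf 1\{y-r<t\le y+r\}\,dr .
$$

Average over $t\sim P$ using Tonelli's theorem, apply (6), and substitute $u=r+\delta$:

$$
\begin{aligned}
2\theta^2g_P(y)
&=\int_0^\infty e^{-r/\theta}\,\big[F_P(y+r)-F_P(y-r)\big]\,dr\\
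&\le\int_0^\infty e^{-r/\theta}\,\big[F_Q(y+r+\delta)-F_Q(y-r-\delta)\big]\,dr\\
&=e^{\delta/\theta}\int_\delta^\infty e^{-u/\theta}\,\big[F_Q(y+u)-F_Q(y-u)\big]\,du\\
&\le e^{\delta/\theta}\,2\theta^2g_Q(y).
\end{aligned} \tag{7}
$$

The last step adds the range $0\le u\le\delta$, where the integrand is nonnegative, and uses the first line with $Q$ in place of $P$.

Replacing $t$ by $t\pm\delta$ shows that (6) is symmetric in $P$ and $Q$, so also $g_Q\le e^{\delta/\theta}g_P$. Letting $\delta\downarrow\Delta$ in the real case and using $\Delta/\theta\le\epsilon$, we obtain (4). ∎

**Remark 1** (comparison with the coupling proof). The shortest earlier route that we know improves on the proof in [4] by combining [12] with the classical quantile coupling. It shares the reduction to (4) and the reading of the hypothesis as (6). It then needs four further steps:

1. Define the generalized inverse $F^{-1}$ and show, allowing for jumps and flat pieces, that $F^{-1}(u)\le t$ if and only if $u\le F(t)$.
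2. Show that $(F_P^{-1}(U),F_Q^{-1}(U))$ is a coupling of $P$ and $Q$ when $U$ is uniform on $(0,1)$.
3. Convert (6) into $|F_P^{-1}-F_Q^{-1}|\le\delta$.
4. Integrate (2) over this coupling.

The calculation (7) replaces all four. It uses no inverse function, no joint distribution of the two reports, and not even inequality (2). It does use that the level sets of $\ell$ are intervals, so it is one-dimensional, as is the theorem.

**Example 1.** Take the pair from [4, Table 3], namely $P=(0.4,0.1,0,0.1,0.4)$ and $Q=(0,0.05,0.9,0.05,0)$ on $\{1,\dots,5\}$.

| $t$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $F_P(t)$ | 0.4 | 0.5 | 0.5 | 0.6 | 1 |
| $F_Q(t)$ | 0 | 0.05 | 0.95 | 1 | 1 |
| $\triangle^*(t)$ | 2 | 1 | 1 | 2 | 0 |

Theorem 4 gives $\theta=2/\epsilon$ whatever the other users report, in agreement with [4].

#### 4.4.1 Binary $D_i$

For Bernoulli distributions $\triangle^*\le1$, so Theorem 4 gives the scale $\theta=1/\epsilon$ of [4, Lemma 1]. The relaxed scale of [4, Lemma 2] also needs no transport plan. It follows from a total variation estimate of the kind used by Duchi, Jordan and Wainwright [6].

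**Lemma 1.** *Let $P_i$ and $Q_i$ be Bernoulli with parameters $p_i\ne q_i$, and put $d_i=|p_i-q_i|$. Then $Y$ is $(\epsilon,\mathbb S_{P,Q})$-pufferfish private if*

$$
\theta\ge\sup_{i,\rho}\frac1{\log\big(1+(e^\epsilon-1)/d_i\big)}. \tag{8}
$$

*Proof.* Both $g_{P_i}(y)$ and $g_{Q_i}(y)$ are at least $m=\min\{\ell(y),\ell(y-1)\}$. By (2) and (8),

$$
|g_{P_i}(y)-g_{Q_i}(y)|=d_i\,|\ell(y)-\ell(y-1)|\le d_i(e^{1/\theta}-1)\,m\le(e^\epsilon-1)\,m .
$$

This gives (4). ∎

For discrete $Z_i$, the scale in [4, Lemma 2] is the supremum over $x$, $i$ and $\rho$ of $1/\log\big(e^\epsilon+(e^\epsilon-1)\psi_i(x)\big)$, where

$$
\psi_i(x)=\frac1{d_i}\left((1-\max\{p_i,q_i\})\frac{\Pr(Z_i=x)}{\Pr(Z_i=x-1)}+\min\{p_i,q_i\}\right).
$$

When $x-1$ is a most likely value of $Z_i$, we have $\psi_i(x)\le1/d_i-1$. That scale therefore satisfies (8), and Lemma 1 implies [4, Lemma 2].

## 5 Conclusion

We proved the main theorem of [4] by writing the density of a noisy report as a weighted integral of interval probabilities. A horizontal gap between two CDFs then becomes a shift of the integration variable, and the privacy bound can be read off. The remaining sufficient conditions of [4] follow from the pointwise bound on the Laplace density.

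The calculation (7) widens all intervals by the same amount. It would be useful to know how much noise can be saved by letting the widening depend on the interval, and how the result compares with the relaxed transport conditions of [3, 13].

## Appendix

### A Computing $\sup_t\triangle^*(t)$

Nothing in this appendix is used in the proof of Theorem 4. The statement in [4] does not say whether the alphabet may have gaps, or over which set the shift $\triangle$ ranges. The following example shows why Section 4.4 specifies both.

**Example 2.** Consider a single user, with $P$ the point mass at $3$ and $Q$ the point mass at $1$. For $y\ge3$ we have $g_P(y)/g_Q(y)=e^{2/\theta}$, so privacy requires $\theta\ge2/\epsilon$.

- On the alphabet $\{0,1,3\}$ with integer shifts, the values of $\triangle^*$ are $0,1,0$. The resulting scale $1/\epsilon$ is too small.
- On the alphabet $\{1,2,3\}$ with real shifts, the minima at $t=1,2$ do not exist. Using infima gives $0,1,0$, and the scale is again too small.
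- On the alphabet $\{1,2,3\}$ with integer shifts, as in Section 4.4, the values are $1,2,0$. The scale is $2/\epsilon$, which is exactly the required value.

The convention never asks for more noise than a coupling of $P$ and $Q$ would.

**Proposition 1.** *In the setting of Section 4.4, $\sup_{t\in\mathcal D}\triangle^*(t)\le W_\infty(P,Q)$.*

*Proof.* Let $(A,B)$ be a coupling with $|A-B|\le\delta$ almost surely. If $\mathbb G=\mathbb Z$, then $A-B$ is an integer and we may replace $\delta$ by $\lfloor\delta\rfloor$. So we may assume $\delta\in\mathbb G$. Up to null sets,

$$
\{B\le t-\delta\}\subseteq\{A\le t\}\subseteq\{B\le t+\delta\}.
$$

Thus (6) holds, and $\triangle^*(t)\le\delta$ for every $t\in\mathcal D$. Now take the infimum over $\delta$. ∎

In particular, apply (7) with $\mathcal D=\mathbb R$ to the two distributions of $X$ under any secret pair. Together with Proposition 1, this also proves the privacy of the Wasserstein mechanism of [12].
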